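# Exact Byzantine Fault-Tolerance at the Fault-Free Rate in Nonconvex Federated Optimization with $2f$-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server and $N$ agents, at most $f$ of them Byzantine, that minimize the average honest cost using $\mathcal T$ stochastic gradients per agent per round. The costs are $L$-smooth, possibly nonconvex and $2f$-redundant. Their average satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$. Earlier rates for this problem require $f/(N-f)\le\mu/(3L)$. For every $f<N/2$, we attain an almost sure squared error of order $\sigma^2\log\log k/(\mu^2(N-f)\mathcal Tk)$ after $k$ rounds, where $\sigma^2$ bounds the gradient variance. This is optimal even for a server that knows which agents are honest. Under mild extra conditions, the constant is also arbitrarily close to the optimal fault-free constant. We further show that, with noisy gradients, a finite-time guarantee uniform over problem instances exists if and only if $f/(N-f)<\mu/L$.

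## I. Introduction

In federated learning, a server trains a model from gradients that agents compute on their own data. The server cannot inspect these computations, so a few compromised agents can mislead it. The usual defense is a filter that discards suspicious messages in each round. Existing guarantees for such filters tolerate fewer faults as the problem becomes ill-conditioned, and the faults add to the statistical error. We ask whether these losses are necessary for nonconvex costs.

Let $1\le f<N/2$, and let $\mathcal H$ be a fixed, unknown set of at least $N-f$ honest agents. Agent $i\in\mathcal H$ has a cost $q^i:\mathbb R^d\to\mathbb R$. For $\mathcal S\subseteq\mathcal H$, write $q^{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}q^i$.

**Exact fault-tolerance problem:** Whatever the other agents send, the server's iterates $\bar x_k$ must approach the set $\mathcal X^*=\arg\min q^{\mathcal H}$, which is assumed nonempty. We measure the error by
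$$D(x)=\operatorname{dist}(x,\mathcal X^*),\qquad V(x)=q^{\mathcal H}(x)-\min q^{\mathcal H}.$$

We use the following condition of Gupta and Vaidya [2].

**Definition 1 ($2f$-redundancy).** The honest costs are $2f$-redundant if $\arg\min q^{\mathcal S}=\mathcal X^*$ whenever $\mathcal S\subseteq\mathcal H$ and $|\mathcal S|\ge N-2f$.

Dutta, Doan and Reed [1] study local stochastic gradient descent (SGD) with the comparative elimination (CE) filter under redundancy and the PL condition. Put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\kappa f}{N-f},\qquad v=\frac{\sigma^2}{(N-f)\mathcal T}.$$
For $\rho\le1/3$ and step size $\alpha\le\mu/(72L^2\mathcal T)$, their theorem states that
$$\mathbb E V(\bar x_k)\le\Big(1-\frac{\alpha\mu\mathcal T}{36}\Big)^kV(\bar x_0)+\frac{180L\mathcal T\alpha\sigma^2}{\mu}+\frac{72\mathcal T\sigma^2f}{\mu|\mathcal H|}.\tag{1}$$

**The main contribution** of this work is to show that a Byzantine minority need not slow almost sure convergence. We remove both the restriction on $\rho$ and the error floor in (1), and we attain the optimal fault-free rate (Theorem 1). The proof rests on a general reduction that makes a fault-free method resilient while preserving its rate (Theorem 2). We also show that $\rho=1$ is the exact threshold for uniform finite-time bounds such as (1) (Theorems 3 and 4).

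### A. Related work

Gupta and Vaidya [2] solve the problem for every $f<N/2$ by enumerating subsets of agents, but their server receives a complete description of each cost. They also propose comparative gradient clipping for convex costs. The CE filter is analyzed for convex costs in [3].

The closest result is that of Dutta and Doan [4]. They remove the floor in (1) and obtain an $O(1/k)$ bound in expectation, still for $\rho\le1/3$. Yu and Kar [5] reach $\rho<1$ by clipping, for convex costs with a strongly convex average. Their almost sure rate for $V$ is nearly $k^{-1/3}$, and their tightness example has $\kappa=1$. Results based on gradient dissimilarity [6]–[8] do not use redundancy, and they tolerate fewer faults as heterogeneity grows.

Without faults, iterated-logarithm behavior of stochastic approximation is classical [9]. Time-uniform bounds under the PL condition appear in [10], [11], and related lower bounds in [10], [12]. To our knowledge, the fault-free rate and constant have not previously been attained for the present problem.

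Our reduction combines the subset enumeration of [2] with identification in the limit, as developed by Gold [13] and Cover [14]. One of our base methods uses a median of means [15], with confidence levels combined by Lepski's method as in [16]. Our finite-time method adapts the clipping of [2]. It clips additional vectors, as in [17], and uses growing batches, as in [18].

## II. Federated SGD with Byzantine agents

In each round the server broadcasts a message. Each honest agent evaluates $\mathcal T$ stochastic gradients and replies, and the server then outputs $\bar x_k$. Agents access their costs only through these gradients. This model includes local SGD.

A *query at $x$* is a round in which agent $i$ evaluates all $\mathcal T$ gradients at $x$ and returns their average $y^i$. We write $y^{\mathcal S}$ for the average reply of a set $\mathcal S$. Missing or malformed replies count as zero. An *attack* is any rule for the faulty agents' replies. It may use the honest costs and all past and current messages, but not future samples. The server knows $N,f,\mathcal T,L,\mu$ and $\sigma$.

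Algorithm 1 takes a *base method*, which is a protocol that can be run with any specified set of agents. It also takes a positive nonincreasing sequence $r_n\to0$. It keeps a separate copy of the base method for each of the $M=\sum_{j\le f}\binom Nj$ sets $\mathcal S$ with $|\mathcal S|\ge N-f$. Copy $\mathcal S$ reads only the replies of $\mathcal S$. Its output after $n$ of its own rounds is $x_n^{\mathcal S}$, and its latest output is $x^{\mathcal S}$.

**Algorithm 1: Federated optimization with a queue of candidate sets**

Place the $M$ sets in a queue, and give each a marker $a_{\mathcal S}=0$. The first set is the *leader*. To *demote* a set is to move it to the back. For stages $j=1,2,\dots$:

1. Give one round to every copy. Demote each $\mathcal S$ with $\|x^{\mathcal S}\|>j$.
2. For each ordered pair $\mathcal S\ne\mathcal S'$, let $u=x^{\mathcal S}-x^{\mathcal S'}$ and $m=j^4$. Query the points $x^{\mathcal S'}+(l/m)u$ for $l=1,\dots,m$, and compute
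$$\Gamma=\frac1m\sum_{l=1}^m\langle y_l^{\mathcal S\cap\mathcal S'},u\rangle .$$
Demote $\mathcal S$ if $\Gamma>\frac L2r_j^2+(1+\|u\|^2)/j$.
3. Give each of the next $M^2j^5$ rounds to the current leader.

*Cauchy test.* Whenever a copy produces $x_n^{\mathcal S}$, check that
$$\|x_n^{\mathcal S}-x_l^{\mathcal S}\|\le r_n+r_l\qquad\text{for all }a_{\mathcal S}\le l<n.\tag{2}$$
If this fails, demote $\mathcal S$ and set $a_{\mathcal S}=n$.

*Output.* After round $k$ and the tests it triggers, $\bar x_k$ is the leader's latest output.

The Cauchy test certifies how fast a copy converges, even if it contains faulty agents. Step 2 certifies that its limit is correct. That step compares costs by integrating gradients, because redundancy still allows a subset of honest costs to have spurious stationary points.

Our second algorithm is for $\rho<1$ and a given number $K$ of rounds.

**Algorithm 2: Federated SGD with comparative clipping**

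Set $\gamma=1-\rho$, $s=1+\lfloor\gamma f/2\rfloor$, $\lambda=\gamma/(4\kappa)$, $\phi=1-\lambda/2$ and $t_0=\lfloor K/2\rfloor$. Let $m_t=\lceil\phi^{-(t-t_0)_+}\rceil$ and $z_0=\bar x_0$. For $t=0,1,\dots$, while at least $m_t$ rounds remain:

1. Query $z_t$ for $m_t$ rounds, and let $y^i$ be the average of agent $i$'s replies.
2. Let $R$ be the $(f+s)$-th largest of the norms $\|y^i\|$. Let $\hat y^i$ be the projection of $y^i$ onto the ball of radius $R$ about the origin.
3. Set $z_{t+1}=z_t-\frac1{NL}\sum_{i=1}^N\hat y^i$.

Output the last iterate as $\bar x_K$.

## III. Main results

Throughout, the honest costs are $2f$-redundant and satisfy the following assumptions. These are the assumptions of [1], written to allow several minimizers.

**Assumption 1.** For every $i\in\mathcal H$, the gradient $\nabla q^i$ is $L$-Lipschitz.

**Assumption 2.** For some $0<\mu\le L$ and all $x$,
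$$\|\nabla q^{\mathcal H}(x)\|^2\ge2\mu V(x)\ge\mu^2D(x)^2.$$

**Assumption 3.** Stochastic gradients have the form $\nabla Q^i(x,\Delta)$. The samples $\Delta$ are i.i.d., and each is independent of the history before it is drawn. For all $x$ and $i\in\mathcal H$,
$$\mathbb E\nabla Q^i(x,\Delta)=\nabla q^i(x),\qquad \mathbb E\|\nabla Q^i(x,\Delta)-\nabla q^i(x)\|^2\le\sigma^2.$$

All proofs are in Section V.

**Theorem 1.** Let $1\le f<N/2$. In each of (a)–(c) there are an explicit base method and a sequence $(r_n)$ for which Algorithm 1 has the stated property almost surely, under every attack.

(a) If $\sigma>0$, then for an absolute constant $C_0$,
$$\limsup_{k\to\infty}\frac{k\,D(\bar x_k)^2}{\log\log k}\le C_0\,\frac{\sigma^2}{\mu^2(N-f)\mathcal T}.\tag{3}$$

(b) Suppose in addition that the minimizer is unique and that $\sup_{i,x}\mathbb E\|\nabla Q^i(x,\Delta)-\nabla q^i(x)\|^p<\infty$ for some $p>2$. Then (3) holds with $C_0=2+\varepsilon$, for any prescribed $\varepsilon>0$.

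(c) If $\sigma=0$, then $D(\bar x_k)^2\le e^{-k/\kappa}$ for all sufficiently large $k$.

Conversely, the constant 2 cannot be lowered, even if the server knows $\mathcal H$:

(d) Let $d=1$, $|\mathcal H|=N-f$ and $q^i(x)=\frac\mu2(x-\vartheta)^2$, with Gaussian gradient noise of variance $\sigma^2>0$. For every method and Lebesgue-almost every $\vartheta$, the left side of (3) is almost surely at least $2\sigma^2/(\mu^2(N-f)\mathcal T)$.

**Remark 1.** The bound (3) has a full linear speedup in $N-f$ and $\mathcal T$, and no additional term due to the faults. Since $V\le\frac L2D^2$, it also bounds the optimality gap. The resulting constant for $V$ in (b) is optimal only up to a factor of about $\kappa$.

Parts (a)–(c) follow from a reduction that applies to any base method. Call a base method *admissible for $(r_n)$* if, when it is run with the set $\mathcal H$, its iterates almost surely converge to some $x_\infty\in\mathcal X^*$ and satisfy $\|x_n-x_\infty\|\le r_n$ for all large $n$.

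**Theorem 2.** Let $1\le f<N/2$, and let the base method be admissible for $(r_n)$. Under every attack, Algorithm 1 almost surely satisfies
$$D(\bar x_k)\le r_{n(k)}\ \text{ for all large }k,\qquad\text{where } n(k)=k-O(k^{5/6}).\tag{4}$$
Moreover, for each instance and each $\varepsilon>0$,
$$\lim_{K\to\infty}\ \sup_{\text{attacks}}\ \mathbb P\Big(\sup_{k\ge K}D(\bar x_k)>\varepsilon\Big)=0.\tag{5}$$

**Remark 2.** Algorithm 1 keeps $M$ copies, and $M$ can be exponential in $N$. The time at which (4) starts to hold depends on $M$, the instance, the attack and the samples. The next two theorems show when an instance-dependent delay can be avoided.

**Theorem 3.** If $\rho<1$, then for every $K\ge1$ and every attack, Algorithm 2 satisfies
$$\mathbb EV(\bar x_K)\le\exp\Big(-\frac{(1-\rho)K}{8\kappa}\Big)V(\bar x_0)+\frac{2816\,\rho\,\sigma^2}{(1-\rho)^4\mu\mathcal TK}.\tag{6}$$

**Theorem 4.** Suppose that $\rho\ge1$ and $\sigma>0$, or that $\rho>1$ and $\sigma=0$. For every method, every $K$ and every $\varepsilon>0$, there are a one-dimensional instance with $D(\bar x_0)=1$ and an attack such that
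$$\mathbb EV(\bar x_K)\ge(1-\varepsilon)V(\bar x_0).$$

**Remark 3.** In the range $\rho\le1/3$, the exponent in (6) is at least $1/(12\kappa)$ per round, whereas the contraction in (1) is at most $1/(2592\kappa^2)$. The noise term in (6) is then $O(\rho\sigma^2/(\mu\mathcal TK))$. The corresponding term in [4, Theorem 2] has order $\mathcal T^3(L+1)^8\sigma^2/(\mu^6K)$. Algorithm 2 needs only $O(Nd+N\log N)$ operations per round. We do not claim that the power of $1-\rho$ is optimal, and we leave the case $\rho=1$, $\sigma=0$ open.

## IV. Examples

We give two analytical examples in place of simulations.

First, take $N=50$ and $\kappa=10$. The condition of [1], [4] allows one faulty agent. Theorem 3 allows four, and Theorem 4 shows that no uniform finite-time guarantee allows five. Theorem 1 gives the fault-free asymptotic rate with as many as 24.

Second, the CE filter itself cannot reach the threshold $\rho=1$. Let $d=\mathcal T=1$, $\sigma=0$, $\mu<L$ and $1/2<\rho<1$. Give $f$ honest agents the cost $Lx^2/2$. Give the other $N-2f$ honest agents the cost $ax^2/2$, where $a\in(0,L)$ solves $fL+(N-2f)a=(N-f)\mu$. Let the faulty agents update with the gradient $-(1-\delta)Lx$.

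The CE filter discards the $f$ longest updates, all of which are honest. The remaining gradients average to $(1-(2-\delta)\rho)\mu x$. For small $\delta>0$ the coefficient is negative, so every step moves away from the minimizer. Algorithm 2 converges linearly on this instance.

## V. Appendix

We first record two facts. Call $\mathcal J\subseteq\mathcal H$ *large* if $|\mathcal J|\ge N-2f$. Since $f\ge1$, both $\mathcal H$ and $\mathcal H\setminus\{i\}$ are large. Subtracting their optimality conditions gives $\nabla q^i=0$ on $\mathcal X^*$. Hence, for every $i\in\mathcal H$ and every large $\mathcal J$,
$$\|\nabla q^i(x)\|\le LD(x),\qquad q^{\mathcal J}(x)-\min q^{\mathcal J}\le\tfrac L2D(x)^2.\tag{7}$$

Next, let $g=\nabla q^{\mathcal H}(x)$ and $0<\eta\le1/L$. For every vector $e$, smoothness gives
$$V(x-\eta(g+e))\le V(x)-\tfrac\eta2\|g\|^2+\tfrac\eta2\|e\|^2.\tag{8}$$
In particular, $\|g\|^2\le2LV(x)$.

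### A. Proof of Theorem 2

*Step 1: comparisons involving $\mathcal H$ are eventually accurate.* Consider a pair in stage $j\ge L^{1/3}$, one member of which is $\mathcal H$. Then $\mathcal J=\mathcal S\cap\mathcal S'$ is a large subset of $\mathcal H$.

The function $t\mapsto\langle\nabla q^{\mathcal J}(x^{\mathcal S'}+tu),u\rangle$ is $L\|u\|^2$-Lipschitz. Its integral over $[0,1]$ is $q^{\mathcal J}(x^{\mathcal S})-q^{\mathcal J}(x^{\mathcal S'})$. Given the history before the comparison, the mean of $\Gamma$ is a Riemann sum for this integral, with error at most $L\|u\|^2/(2j^4)\le\|u\|^2/(2j)$.

The conditional variance of $\Gamma$ is at most $\sigma^2\|u\|^2/j^4$. By Chebyshev's inequality, $\Gamma$ is within $\|u\|/j\le(1+\|u\|^2)/(2j)$ of its mean with probability at least $1-\sigma^2/j^2$. On that event,
$$\big|\Gamma-q^{\mathcal J}(x^{\mathcal S})+q^{\mathcal J}(x^{\mathcal S'})\big|\le(1+\|u\|^2)/j.\tag{9}$$

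*Step 2: $\mathcal H$ is demoted finitely often.* Copy $\mathcal H$ receives infinitely many rounds, each assigned before its samples are drawn, and it reads only honest replies. Its trajectory therefore has the law of a stand-alone run, whatever the attack.

Almost surely there is $n_0$ such that $\|x_n^{\mathcal H}-x_\infty\|\le r_n$ for $n\ge n_0$. This copy fails the Cauchy test at most once at an index $n\ge n_0$. Indeed, such a failure sets $a_{\mathcal H}\ge n_0$, after which (2) follows from the triangle inequality.

Let $j_0$ be the least integer at least $L^{1/3}$ with the following two properties:

- (i) We have $\sup_n\|x_n^{\mathcal H}\|\le j_0$. At every index $n\ge j_0$, copy $\mathcal H$ passes the Cauchy test and $D(x_n^{\mathcal H})\le r_n$.
- (ii) Inequality (9) holds for every comparison involving $\mathcal H$ in every stage $j\ge j_0$.

Property (i) depends only on the trajectory of copy $\mathcal H$. The probability that (9) fails for a comparison involving $\mathcal H$ in some stage $j\ge J\ge L^{1/3}$ is at most $2M\sigma^2\sum_{j\ge J}j^{-2}$. Consequently,
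$$\sup_{\text{attacks}}\mathbb P(j_0>J)\to0\qquad\text{as }J\to\infty.\tag{10}$$

Every iterate produced or compared in stage $j$ has index at least $j$. So for $j\ge j_0$, copy $\mathcal H$ passes the norm test and the Cauchy test. By (7), it also satisfies
$$q^{\mathcal J}(x^{\mathcal H})-q^{\mathcal J}(x^{\mathcal S'})\le q^{\mathcal J}(x^{\mathcal H})-\min q^{\mathcal J}\le\tfrac L2r_j^2.\tag{11}$$
By (9), no comparison demotes it. Thus $\mathcal H$ is never demoted from stage $j_0$ on.

Any set demoted from then on stays behind $\mathcal H$ forever. It follows that the leader changes only finitely often, and that no later leader has been demoted since the start of stage $j_0$.

*Step 3: every late leader is close to $\mathcal X^*$.* Let round $k$ lie in stage $j+1$, where $j\ge j_0$, and let $\mathcal S$ be the leader after that round. Let $x$ be the iterate of $\mathcal S$ used in the comparisons of stage $j$.

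The set $\mathcal S$ passed the norm test in stage $j_0$ and every Cauchy test since. Therefore
$$\|x\|\le j_0+2r_0,\qquad\|\bar x_k-x\|\le2r_j.$$
If $\mathcal S\ne\mathcal H$, it also survived the comparison $(\mathcal S,\mathcal H)$ in stage $j$, in which $\|u\|\le2(j_0+r_0)$. With $\mathcal J=\mathcal S\cap\mathcal H$, inequalities (9) and (11) give
$$q^{\mathcal J}(x)-\min q^{\mathcal J}\le\delta_j:=Lr_j^2+\frac{2+8(j_0+r_0)^2}{j}.$$
If $\mathcal S=\mathcal H$, the same bound follows from (7).

Let $\omega(B,\delta)$ be the supremum of $D(z)$ over all $z$ such that $\|z\|\le B$ and $q^{\mathcal J}(z)-\min q^{\mathcal J}\le\delta$ for some large $\mathcal J$. An empty supremum is zero. For fixed $B$, we have $\omega(B,\delta)\to0$ as $\delta\to0$. Otherwise, since there are finitely many sets $\mathcal J$, compactness would give a minimizer of some $q^{\mathcal J}$ outside $\mathcal X^*$, contrary to redundancy. Hence
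$$D(\bar x_k)\le2r_j+\omega(j_0+2r_0,\delta_j)\longrightarrow0.\tag{12}$$
The bound is nondecreasing in $j_0$, and the stage lengths are deterministic. Thus (10) and (12) prove (5).

*Step 4: the rate.* Let $\mathcal S$ be the final leader. By (2), its iterates converge to a point $z$, and $\|x_n^{\mathcal S}-z\|\le r_n$ for all $n\ge a_{\mathcal S}$. By (12), $z\in\mathcal X^*$.

The first $j$ stages contain $\Theta(M^2j^6)$ rounds. At most $M^2j^5$ of them belong to steps 1 and 2 of the algorithm. All but finitely many of the other rounds go to the final leader. It has therefore received $k-O(k^{5/6})$ rounds by round $k$, which proves (4). ∎

### B. Proof of Theorem 1

For (a) and (b), set
$$r_n^2=\frac{C_0v\log\log n}{\mu^2n}\quad(n\ge16),\qquad r_n=r_{16}\quad(n<16).$$
Then $r_{n(k)}/r_k\to1$ in (4), so it suffices to give an admissible base method. We may therefore analyze a run with the set $\mathcal H$. In such a run, $y^{\mathcal H}$ is an unbiased gradient of $q^{\mathcal H}$ with variance at most $v$.

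**Part (a).** We use the following estimator, in the spirit of [15], [16].

**Lemma 1.** Given $m$ i.i.d. vectors with mean $g$ and variance at most $v$, there is an estimator $\hat g$, depending only on the data and $v$, with the following property. For some random integer $\ell\in\{1,\dots,m+1\}$,
$$\mathbb Ee^{\ell/2}\le5,\qquad\mathbb P(\ell>m)\le e^{-m},$$
and $\|\hat g-g\|^2\le cv\ell/m$ whenever $\ell\le m$, where $c=72^2$.

*Proof.* For each level $b=1,\dots,m$, form $b$ disjoint blocks of size $\lfloor m/b\rfloor\ge m/(2b)$, and put $u_b=8\sqrt{vb/m}$. Let $c_b$ be the first block mean that lies within $2u_b$ of more than half of the block means. If there is none, let $c_b=0$. Output $\hat g=c_b$ for the least $b$ such that $\|c_b-c_{b'}\|\le6u_{b'}$ for all $b\le b'\le m$.

Each block mean is farther than $u_b$ from $g$ with probability at most $1/32$. Call level $b$ *bad* if this happens for at least half of its blocks. This has probability at most $2^b32^{-b/2}\le e^{-b}$. At any other level a qualifying block mean exists, and $\|c_b-g\|\le3u_b$ because two majorities intersect.

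Let $\ell$ be one more than the largest bad level, or 1 if no level is bad. Then $\mathbb P(\ell=b+1)\le e^{-b}$, so $\mathbb Ee^{\ell/2}\le e^{1/2}/(1-e^{-1/2})<5$. If $\ell\le m$, then level $\ell$ satisfies the selection rule, and $\|\hat g-g\|\le6u_\ell+3u_\ell$. ∎

Let $\theta=1-1/(2\kappa)$ and $m_t=\lceil\theta^{-t}\rceil$. The base method queries $z_t$ for $m_t$ rounds, applies Lemma 1 to obtain $\hat g_t$, and sets $z_{t+1}=z_t-\hat g_t/L$. After each round it outputs its current point.

Write $g_t=\nabla q^{\mathcal H}(z_t)$, $e_t=\hat g_t-g_t$ and $V_t=V(z_t)$. Let $\ell_t$ be the integer in Lemma 1, applied conditionally on the past. Since $\sum_te^{-m_t}<\infty$, almost surely
$$\|e_t\|^2\le cv\theta^t\ell_t\quad\text{for all large }t.$$

Put $\Lambda_t=\sum_{\tau\ge0}\theta^{|\tau-t|}\ell_\tau$. The weights are at most 1 and sum to at most $4\kappa$. Conditional Jensen and successive conditioning give $\mathbb Ee^{\Lambda_t/2}\le5^{4\kappa}$. By Markov's inequality and Borel–Cantelli, almost surely $\Lambda_t\le3\log t$ for all large $t$. The rest of the argument is pathwise.

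By (8), Assumption 2 and $1-1/\kappa\le\theta^2$,
$$2LV_{t+1}\le2LV_t-\|g_t\|^2+\|e_t\|^2\le\theta^2\,2LV_t+\|e_t\|^2.\tag{13}$$
Iterating and using $\theta\ge1/2$, we obtain
$$2LV_t\le O(\theta^{2t})+4cv\theta^t\sum_{\tau<t}\theta^{t-\tau}\ell_\tau.$$
In particular, $V_t\to0$. Summing the first inequality in (13) gives, for large $t$,
$$\sum_{\tau\ge t}\|\hat g_\tau\|^2\le4LV_t+4\sum_{\tau\ge t}\|e_\tau\|^2\le O(\theta^{2t})+8cv\theta^t\Lambda_t\le25cv\theta^t\log t.$$

Split the indices $\tau\ge t$ into blocks of length $w=\lceil2\kappa\rceil\le3\kappa$, and note that $\theta^w\le e^{-1}$. Cauchy–Schwarz on each block gives, for large $t$,
$$\sum_{\tau\ge t}\|z_{\tau+1}-z_\tau\|\le\frac{\sqrt{75c\kappa v\theta^t}}L\sum_{j\ge0}e^{-j/2}\sqrt{\log(t+jw)}\le\frac3L\sqrt{75c\kappa v\theta^t\log t}.$$
Thus $z_t$ converges to some $z_\infty\in\mathcal X^*$.

If $z_t$ is the current point after $n$ rounds, then $\theta^{-(t-1)}\le n\le4\kappa\theta^{-t}$. Hence $\log t\le\log\log n+O(1)$, and
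$$\|z_t-z_\infty\|^2\le(2700c+o(1))\frac{v\log\log n}{\mu^2n}.$$
The method is therefore admissible with $C_0=2\cdot10^7$, a value we have not optimized.

**Part (b).** The base method is SGD with step size $1/(\mu(n+1))$:
$$x_{n+1}=x_n-\frac{g_n+\xi_n}{\mu(n+1)},$$
where $g_n=\nabla q^{\mathcal H}(x_n)$ and $g_n+\xi_n=y^{\mathcal H}$. Let $Z_n=nV(x_n)$. We prove that almost surely
$$\limsup_{n\to\infty} Z_n/\log\log n\le v/\mu.\tag{14}$$
Since the minimizer is unique and $D^2\le2V/\mu$, this gives admissibility with $C_0=2+\varepsilon$.

Fix $\delta\in(0,1/3)$. Below, $\mathbb E_n$ is expectation given the past, and $C$ denotes deterministic constants independent of $n$. Smoothness gives
$$Z_{n+1}\le Z_n+V(x_n)-\frac{\|g_n\|^2+\langle g_n,\xi_n\rangle}\mu+\frac L{\mu^2n}\big(\|g_n\|^2+\|\xi_n\|^2\big).$$
The PL condition gives $V(x_n)\le\frac{1+\delta}{2\mu}\|g_n\|^2-\frac\delta nZ_n$. So for $n\ge2\kappa/\delta$,
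$$Z_{n+1}\le\Big(1-\frac\delta n\Big)Z_n-\frac{1-2\delta}{2\mu}\|g_n\|^2-\frac{\langle g_n,\xi_n\rangle}\mu+\frac{L\|\xi_n\|^2}{\mu^2n}.\tag{15}$$

In particular, $\mathbb E_nZ_{n+1}\le Z_n+C/n$. For every $\beta>0$, the process $n^{-\beta}Z_n+C\sum_{l\ge n}l^{-1-\beta}$ is then a nonnegative supermartingale. Hence $\|g_n\|^2\le2LZ_n/n=O(n^{\beta-1})$ almost surely.

Choose $1/p<a<b<1/2$, and define
$$\tilde\xi_n=\xi_n\mathbf 1\{\|\xi_n\|\le n^a\},\qquad\tilde g_n=g_n\mathbf 1\{\|g_n\|\le n^{-b}\}.$$
Let $U_n$ be the sum of the last three terms of (15), with $\tilde g_n,\tilde\xi_n$ in place of $g_n,\xi_n$. By the preceding bound and Borel–Cantelli, both truncations are almost surely inactive for large $n$. For those $n$,
$$Z_{n+1}\le(1-\delta/n)Z_n+U_n.\tag{16}$$

The choice of $a$ and $b$ ensures that $|U_n|$ is bounded by a deterministic sequence tending to zero. The moment assumptions give
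$$\|\mathbb E_n\tilde\xi_n\|\le Cn^{-a(p-1)}\le Cn^{-1/2},\qquad\mathbb E_n\|\tilde\xi_n\|^2\le v,\qquad\mathbb E_n\|\tilde\xi_n\|^4\le vn.$$
Young's inequality and $\|\tilde g_n\|\le n^{-b}$ now give, for all $n$ beyond a deterministic index,
$$\mathbb E_nU_n\le-\frac{1-3\delta}{2\mu}\|\tilde g_n\|^2+\frac Cn,\qquad\mathbb E_nU_n^2\le\frac{(1+\delta)v}{\mu^2}\|\tilde g_n\|^2+\frac Cn.$$
Set $\nu=(1-3\delta)\mu/((1+\delta)^2v)$. We use $e^x\le1+x+\frac{1+\delta}2x^2$ for small $|x|$. The terms in $\|\tilde g_n\|^2$ cancel, so there is a deterministic $n_1$ such that
$$\mathbb E_ne^{\nu U_n}\le e^{C/n}\qquad(n\ge n_1).$$

Define $W_{n_1}=0$ and $W_{n+1}=(1-\delta/n)W_n+U_n$. By (16), $Z_n-W_n$ is almost surely bounded above. The variables $P_n=e^{\nu W_n}$ satisfy
$$\mathbb E_nP_{n+1}\le e^{C/n}P_n^{1-\delta/n}.$$
Jensen's inequality and induction give $\mathbb EP_n\le e^{C/\delta}$. Since $P^{1-\delta/n}\le P+1/n$, we also have
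$$\mathbb E_n(1+P_{n+1})\le e^{(C+1)/n}(1+P_n).$$
The sum of $1/n$ over $2^j\le n<2^{j+1}$ is at most 1. The maximal inequality for nonnegative supermartingales therefore gives
$$\mathbb P\Big(\max_{2^j\le n\le2^{j+1}}P_n>j^{1+\delta}\Big)=O(j^{-1-\delta}).$$
By Borel–Cantelli, $\limsup_n Z_n/\log\log n\le(1+\delta)/\nu$. Letting $\delta\to0$ along a sequence proves (14).

**Part (c).** Use gradient descent with step size $1/L$. By (8), $V(x_n)\le(1-1/\kappa)^nV(x_0)$, and step $n$ has length at most $\sqrt{2V(x_n)/L}$. The method is therefore admissible for $r_n=\beta^{n/2}$ whenever $1-1/\kappa<\beta<e^{-1/\kappa}$. By (4), $D(\bar x_k)^2\le\beta^{k-O(k^{5/6})}\le e^{-k/\kappa}$ for all large $k$.

**Part (d).** Let the faulty agents stay silent, and draw $\vartheta$ from the standard normal law. Wherever it is evaluated, a stochastic gradient is equivalent to one observation of $\vartheta$ with Gaussian noise of variance $\sigma^2/\mu^2$. After $k$ rounds the posterior is normal, with some mean $\hat\vartheta_k$ and variance $s_k=(1+k\mu^2/v)^{-1}$.

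Fix an integer $B\ge2$, and let $k_j=B^j$. Given the observations through round $k_j$ and the method's randomness, $\hat\vartheta_{k_{j+1}}$ is normal with variance $s_{k_j}-s_{k_{j+1}}$. Consider the event
$$|\hat\vartheta_{k_{j+1}}-\bar x_{k_j}|\ge\sqrt{2(s_{k_j}-s_{k_{j+1}})\log j}.$$
Its conditional probability is at least the standard normal tail at $\sqrt{2\log j}$. This tail is asymptotic to $1/(j\sqrt{4\pi\log j})$, which is not summable. By Lévy's conditional Borel–Cantelli lemma, the event almost surely occurs for infinitely many $j$.

On the other hand, $|\hat\vartheta_{k_{j+1}}-\vartheta|>2\sqrt{s_{k_{j+1}}\log j}$ has probability at most $2j^{-2}$, so it occurs only finitely often. Thus, almost surely,
$$\limsup_{k\to\infty}\frac{|\bar x_k-\vartheta|}{\sqrt{s_k\log\log k}}\ge\sqrt{2(1-1/B)}-\frac2{\sqrt B}.$$
Let $B\to\infty$ and use $s_k\sim v/(\mu^2k)$. Fubini's theorem gives the claim for almost every $\vartheta$. ∎

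### C. Proof of Theorem 3

Fix a step $t$. Write $h=|\mathcal H|$, $g=\nabla q^{\mathcal H}(z_t)$ and $f'=f+s-1$. For $i\in\mathcal H$, let $\xi^i=y^i-\nabla q^i(z_t)$, and put $W=(\sum_{i\in\mathcal H}\|\xi^i\|^2)^{1/2}$. Since $s\le f$, we have $f+s<N$, so $R$ is well defined.

Let $\mathcal C$ be the set of honest agents with $\|y^i\|>R$. Then $|\mathcal C|\le f'$, and
$$\Big\|\sum_{i=1}^N\hat y^i-\sum_{i\in\mathcal H}y^i\Big\|\le fR+\sum_{i\in\mathcal C}(\|y^i\|-R)\le(f'-|\mathcal C|)R+\sum_{i\in\mathcal C}\|y^i\|.$$
The right side is a sum of $f'\ge s$ numbers. At least $s$ honest norms are at least $R$, so the $s$ largest of these numbers are the $s$ largest honest norms. By (7) and Cauchy–Schwarz, their average is at most $LD(z_t)+W/\sqrt s$. The right side is thus at most $f'(LD(z_t)+W/\sqrt s)$.

Write the update as $z_{t+1}=z_t-\eta(g+e)$, where $\eta=h/(NL)\in[1/(2L),1/L]$. Since $f'\le(1+\gamma/2)f$, Assumption 2 gives
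$$f'LD(z_t)/h\le(1+\gamma/2)\rho\|g\|\le(1-\gamma/2)\|g\|.$$
Consequently,
$$\|e\|\le(1-\gamma/2)\|g\|+\zeta,\qquad\zeta=\frac1h\Big(\Big\|\sum_{i\in\mathcal H}\xi^i\Big\|+\frac{f'W}{\sqrt s}\Big).$$
Using Assumption 3, $s\ge\gamma f/2$ and $f'\le3f/2$, we get
$$\mathbb E\zeta^2\le2\Big(1+\frac{f'^2}s\Big)\frac v{m_t}\le\frac{11fv}{\gamma m_t}.$$

By convexity, $\|e\|^2\le(1-\gamma/2)\|g\|^2+2\zeta^2/\gamma$. Substituting into (8) and using the PL condition yields
$$\mathbb EV(z_{t+1})\le(1-\lambda)\mathbb EV(z_t)+A\phi^{(t-t_0)_+},\qquad A=\frac{11fv}{\gamma^2L}.$$
By induction,
$$\mathbb EV(z_t)\le(1-\lambda)^tV(z_0)+\frac{2A}\lambda\phi^{(t-t_0)_+}.$$

Let $t$ be the final index. Since $m_0=\dots=m_{t_0}=1$, we have $t\ge t_0+1>K/2$. Since one more step would exceed the budget,
$$K<t_0+2\sum_{l=0}^{t-t_0}\phi^{-l}\le\frac K2+\frac4\lambda\phi^{-(t-t_0)}.$$
Thus $\phi^{t-t_0}\le8/(\lambda K)$, and
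$$\mathbb EV(\bar x_K)\le e^{-\lambda K/2}V(\bar x_0)+\frac{16A}{\lambda^2K}.$$
Substituting the values of $A$ and $\lambda$ gives (6). ∎

### D. Proof of Theorem 4

We use an indistinguishability argument of the kind found in [2], [6]. Translate so that $\bar x_0=0$. Partition the agents into sets $\mathcal A_+$, $\mathcal A_-$ and $\mathcal J$ of sizes $f$, $f$ and $N-2f$.

We build two instances, indexed by $\pm$, with honest sets $\mathcal J\cup\mathcal A_\pm$. In both, agents in $\mathcal A_+$ follow the protocol with exact gradients of $\frac c2(x-1)^2$. Agents in $\mathcal A_-$ do the same with $\frac c2(x+1)^2$. In instance $\pm$, agents in $\mathcal J$ have the cost $w(x\mp1)$, where
$$w(0)=0,\qquad0<w(z)\le bz^2/2\quad(z\ne0),$$
for a small $b\in(0,L]$. Every honest cost then has the unique minimizer $\pm1$, so redundancy holds. We choose $c$ and $w$ so that the total variation distance $\tau$ between the two laws of $\bar x_K$ is arbitrarily small.

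*Case $\rho\ge1$, $\sigma>0$.* Take $c=L/\rho\le L$ and $w(z)=bz^2/2$. Add Gaussian noise of variance $\sigma^2$ to the gradients of $\mathcal J$. Then $q^{\mathcal H}$ is quadratic with curvature in $[\mu,\mu+b]$, so all assumptions hold.

Each sample drawn in $\mathcal J$ contributes $2b^2/\sigma^2$ to the Kullback–Leibler divergence between the two executions. The total is at most $2N\mathcal TKb^2/\sigma^2$. By Pinsker's inequality, $\tau\to0$ as $b\to0$.

*Case $\rho>1$, $\sigma=0$.* Take $c=L$, $b\le\rho(\rho-1)\mu$ and, for $\delta>0$,
$$w'(z)=b\operatorname{sign}(z)\min\{|z|,(\delta-|z|)_+\}.$$
Thus $w$ is constant outside a narrow well, and $w'$ is $b$-Lipschitz. With $z=x\mp1$,
$$|V'(x)|\ge\rho\mu|z|,\qquad\rho\mu z^2\le2V(x)\le(\rho\mu+b)z^2.$$
Assumption 2 follows because $\rho^2\mu^2\ge\mu(\rho\mu+b)$.

Compare each instance with a reference execution in which all gradients of $\mathcal J$ are zero. The executions agree unless an agent in $\mathcal J$ evaluates a gradient at a point with $0<|x\mp1|<\delta$. The reference execution uses finitely many points, and their law does not depend on $\delta$. So the probability of this event tends to zero as $\delta\to0$. Hence $\tau\to0$ for each fixed $b$.

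*Conclusion.* Since $(x-1)^2+(x+1)^2\ge2$ for all $x$,
$$\mathbb E_+(\bar x_K-1)^2+\mathbb E_-(\bar x_K+1)^2\ge2(1-\tau).$$
In both cases, $V(x)\ge V(0)(x\mp1)^2/(1+b/\mu)$. One of the two instances therefore satisfies
$$\mathbb EV(\bar x_K)\ge\frac{1-\tau}{1+b/\mu}\,V(0).$$
Taking $b$ and $\tau$ small enough completes the proof. ∎
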